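\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\setlist[enumerate,1]{label={\upshape (\roman*)}, itemsep=2pt, topsep=3pt}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

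\title{Policy Iteration and Overshoot\\ in Bayesian Sequential Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    Value function iteration and Howard policy iteration both converge for the
    Bayesian sequential test between two distinct densities. We ask which
    feature of the densities determines how many iterations they need. We take
    unit losses, start from immediate stopping, and require accuracy $\epsilon$
    for every prior and every sampling cost. For value function iteration the
    answer is the Hellinger distance. We show that for policy iteration it is
    the overshoot of the log likelihood ratio. For every pair of distinct
    densities and all small $\epsilon$, the iteration count is the reciprocal
    of an overshoot scale, up to polynomial changes in $\epsilon$ and factors
    that depend only on $\epsilon$. At a fixed small accuracy, the count is at
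    most of order the inverse total variation distance. For unit variance
    Gaussians with a small mean difference $\theta$, it is of order
    $1/(\theta \sqrt{\log(1/\theta)})$, against $1/\theta^2$ for value function
    iteration.
\end{abstract}

\section{Introduction}\label{s:intro}

Global bounds for Howard policy iteration (HPI) are usually obtained in one of
two ways. One can compare HPI with value function iteration (VFI), so that it
inherits the rate of the latter, or one can count states and actions
\citep{bokanowski2009, scherrer2016}. The first method cannot tell us how much
HPI gains over VFI. The second is unavailable when the state space is a
continuum.

A basic test case is the sequential analysis problem of \citet{wald1947} and
\citet{arrow1949}, in which a statistician pays for observations until she is
ready to choose between two densities $f_0$ and $f_1$. There is no discounting,
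and the state is a posterior probability. \citet{peng2026} prove that VFI, HPI
and optimistic policy iteration (OPI) all converge for this problem as soon as
the densities are distinct, and that HPI and OPI never fall behind VFI. Their
method is designed to work without rates. It leaves open which feature of the
pair $(f_0, f_1)$ decides how long the algorithms take.

We study this question when either wrong decision costs one unit. Start from
the policy that always stops, and let $N_T(\epsilon)$ and $N_H(\epsilon)$ be the
numbers of VFI and HPI steps that guarantee error at most $\epsilon$ for every
prior and every sampling cost. Classical estimates show that, for fixed small
$\epsilon$, the count $N_T(\epsilon)$ is of order $1/h$, where $h$ is the
squared Hellinger distance between the densities.

The answer for HPI is of a different kind. Suppose that $f_i$ is the true
density, and let $Y_i$ be the log likelihood ratio in favor of $f_i$ at the
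first time that it is positive. For $K > 0$, set
\begin{equation*}
    s(K) = \min_{i = 0, 1} \;
    \sup \bigl\{ x \geq 0 : \PP_i\{Y_i > x\} \geq K \, \EE_i \min\{Y_i, x\} \bigr\}.
\end{equation*}
Our main result, Theorem~\ref{t:main}, states that
\begin{equation*}
    \frac{12 \sqrt\epsilon}{s\bigl(\epsilon^{-1/2}/900\bigr)}
    \;\leq\; N_H(\epsilon) \;\leq\;
    \frac{5 \log(1/\epsilon)}{s\bigl(3600 \, \epsilon^{-4}\bigr)}
\end{equation*}
for all distinct densities and all $\epsilon \leq 1/2500$. No moment, symmetry,
smoothness or common support condition is imposed on the densities. The
dependence on $\epsilon$ is not sharp. The content of the theorem is the
dependence on $(f_0, f_1)$: the overshoot, which Wald's approximations discard,
is what moves the boundaries of the continuation region under HPI.

We apply the theorem at a fixed accuracy $\epsilon \leq 1/2500$. For every pair
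of densities, $N_H$ is at most of order $1/\TV$, where $\TV$ is the total
variation distance, and this order is exact for binary observations. For nearby
members of a one-parameter exponential family, $N_H$ is of order $\sqrt{N_T}$
when the sufficient statistic is bounded on at least one side, and of smaller
order otherwise. For every $\gamma \in [0,1]$ there are testing problems with
$N_T \to \infty$ and $N_H$ of order $N_T^\gamma$. Thus the triangular
discrimination, which \citet{peng2026} use to bound termination times and which
is comparable to $h$, determines the order of $N_T$ but not that of $N_H$.

The closest earlier work concerns policy iteration for optimal stopping. Its
formulation as an iteration on sets is the forward algorithm of
\citet{irle2006}. On a grid with $N$ nodes, it terminates in at most about $N$
steps \citep{bokanowski2009, reisinger2012}. \citet{reisinger2012} also show
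that, for a tridiagonal discretization of the American put, the exercise
boundary moves by at most one node per step. Our lower bound is a counterpart of
this observation for arbitrary, possibly unbounded, increments. Related set
expansion methods for finite symmetric systems appear in \citet{martinez2023}
and \citet{zhou2026}. In sequential analysis, overshoots are a standard tool for
approximating error probabilities and optimal thresholds
\citep{lorden1977, siegmund1985}. We know of no earlier work that connects them
with iteration counts. Our upper bound borrows a device of
\citet{waldwolfowitz1948}, who study a given sequential probability ratio test by
exhibiting it as the Bayes solution of an auxiliary problem.

Section~\ref{s:prel} sets up the problem. The main theorem is proved in
Section~\ref{s:res} and applied in Section~\ref{s:app}. Section~\ref{s:con} lists
open questions, and the appendix proves some facts about random walks.

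\section{Preliminaries}\label{s:prel}

Here we describe the testing problem and the algorithms, and define the overshoot
scale.

\subsection{The Testing Problem}\label{ss:model}

Throughout, $f_0$ and $f_1$ are probability densities on $\RR$ that differ on a
set of positive measure. Under $\PP_i$, the observations $Z_1, Z_2, \ldots$ are
independent with density $f_i$. Each observation costs $c > 0$ and a wrong
decision costs $1$. Let
\begin{equation*}
    S_t = \sum_{j=1}^t \log \frac{f_1(Z_j)}{f_0(Z_j)},
    \qquad \xi = S_1,
    \qquad \rho = \int \sqrt{f_0 f_1},
    \qquad h = 1 - \rho \in (0,1].
\end{equation*}
The value $\xi = -\infty$ is possible under $\PP_0$, and $\xi = +\infty$ under
$\PP_1$. Since $\EE_0 \, e^{\xi/2} = \rho$, we have
$\PP_0\{S_t \geq -x\} \leq e^{x/2} \rho^t$, and likewise for $-S_t$ under
$\PP_1$. Hence $S_t \to -\infty$ almost surely under $\PP_0$, and exit times from
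bounded intervals have finite mean under both measures.

The state is the probability $\pi \in [0,1]$ assigned to $f_1$. We identify
$\pi \in (0,1)$ with its log odds $z = \log(\pi/(1-\pi))$, so that the posterior
$\pi_t$ has log odds $z + S_t$. Let $P$ be the transition kernel of $(\pi_t)$
under $\PP^\pi = (1-\pi)\PP_0 + \pi \PP_1$. The exit cost and the Bellman operator
are
\begin{equation*}
    g_0(\pi) = \min\{\pi, 1-\pi\}
    \quad \text{and} \quad
    Tg = \min\{g_0, \, c + Pg\}.
\end{equation*}
The operator acts on the set $V$ of bounded nonnegative Borel functions on
$[0,1]$, and $\|\cdot\|$ is the supremum norm. Exchanging $f_0$ with $f_1$ and $z$
with $-z$ gives another problem of the same form. This is what we mean below by
\emph{symmetry}.

By Proposition~4.4 of \citet{peng2026}, $T$ has a unique fixed point $v_c$ in
$V$, and it is optimal to continue exactly on
\begin{equation*}
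    I(c) = \{ z \in \RR : c + Pv_c < g_0 \text{ at } z \}.
\end{equation*}
A \emph{test} $\delta$ consists of a stopping time $\tau \geq 0$ for the
observations, with finite means $n_i = \EE_i \tau$, and a terminal decision. Let
$p$ and $b$ be the probabilities that it accepts $f_0$ under $\PP_0$ and $\PP_1$
respectively. Its \emph{risk} is
\begin{equation*}
    r_c(\pi, \delta) = (1-\pi)(1 - p + c n_0) + \pi (b + c n_1).
\end{equation*}
By the Bellman equation and optional stopping, $v_c$ is the least risk over all
tests, $c + Pv_c$ is the least risk over tests with $\tau \geq 1$, and $T^t g_0$
is the least risk over tests with $\tau \leq t$. We also have
\begin{equation}\label{eq:trunc}
    \EE^\pi g_0(\pi_t) \leq \EE^\pi \sqrt{\pi_t (1-\pi_t)}
    = \rho^t \sqrt{\pi(1-\pi)} \leq \rho^t / 2.
\end{equation}
So cutting a test off at time $t$, and then accepting the more probable density,
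adds at most $\rho^t/2$ to its error probability. Also
$v_c \leq ct + \rho^t/2$ for all $t$, so $\|v_c\| \to 0$ as $c \to 0$.

We measure a test by its normalized \emph{gain} over accepting $f_1$ at once,
\begin{equation*}
    \Gamma_c(z, \delta) = 1 - \frac{r_c(\pi,\delta)}{1-\pi}
    = p - c n_0 - e^z (b + c n_1).
\end{equation*}
The gain is nonincreasing in $z$, and direct calculation gives
\begin{equation}\label{eq:shift}
    \Gamma_c(z + \eta, \delta) \geq e^\eta \, \Gamma_c(z, \delta) - (e^\eta - 1) p
    \qquad (\eta \geq 0).
\end{equation}
For $g \in V$ with $g(0) = g(1) = 0$, put $\bar g(z) = 1 - g(\pi)/(1-\pi)$ and
$\bar g(-\infty) = 1$. Bayes' rule gives
$\overline{Pg}(z) = \EE_0 \, \bar g(z + \xi)$. Note that
$\bar g_0(z) = (1 - e^z)^+$. We write
\begin{align}
    u_c(z) &= \bar v_c(z) = \sup_\delta \Gamma_c(z, \delta), \notag \\
    G_c(z) &= \sup_{\delta \,:\, \tau \geq 1} \Gamma_c(z, \delta)
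            = \EE_0 \, u_c(z + \xi) - c(1 + e^z). \label{eq:G}
\end{align}
The next lemma records the classical threshold structure.

\begin{lemma}\label{l:int}
    We have $I(c) = (-a(c), A(c))$, where $a$ and $A$ are continuous
    nonincreasing maps from $(0,\infty)$ to $[0,\infty)$. They vanish together,
    vanish for $c \geq 1/2$, and tend to infinity as $c \to 0$. If $I(c)$ is
    nonempty, then $G_c(A(c)) = 0$. Moreover,
    \begin{equation}\label{eq:height}
        \|g_0 - v_c\| = 1/2 - v_c(1/2) \leq \min\{a(c), A(c)\}/2.
    \end{equation}
\end{lemma}

\begin{proof}
    A point $z \geq 0$ is in $I(c)$ if and only if $G_c(z) > 0$. The function
    $G_c(z)$ is finite and convex in each of $c$ and $e^z$, hence continuous in
    each. It is strictly decreasing in each, because $n_0, n_1 \geq 1$, and it is
    at most $1 - c(1 + e^z)$. Together with $\|v_c\| \to 0$, this gives the stated
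    properties of $A(c) = \inf\{z \geq 0 : G_c(z) \leq 0\}$. Those of $a$ follow by
    symmetry, and each threshold is positive exactly when $0 \in I(c)$.

    The function $v_c$ is concave in $\pi$ with $0 \leq v_c \leq g_0$, so it is
    $1$-Lipschitz. Hence $g_0 - v_c$ is $2$-Lipschitz. It is also convex on each
    half of $[0,1]$, and it vanishes at $0$, at $1$ and at both thresholds. Since
    $|\pi - 1/2| \leq |z|/4$, we obtain \eqref{eq:height}.
\end{proof}

\subsection{Algorithms}\label{ss:alg}

For a policy $\sigma$, the policy operator $T_\sigma$ sends $g$ to the function
equal to $c + Pg$ on the continuation set of $\sigma$ and to $g_0$ elsewhere. As
in \citet{peng2026}, ties are resolved by stopping, so the \emph{$v$-greedy}
policy $\sigma$ continues on $\{c + Pv < g_0\}$. For this $\sigma$, the Howard
operator $H$ sends $v$ to the unique fixed point $v_\sigma$ of $T_\sigma$, and the
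optimistic operator with step size $m$ is $Wv = T_\sigma^m v$. We use two facts
from that paper (Lemma~2.2 and Proposition~2.3, whose hypotheses are verified in
its Section~4). First, for greedy policies $\sigma$, the inequality
$g \leq T_\sigma g$ implies $g \leq v_\sigma$. Second, if $Tv \leq v$, then
$(H^n v)$ is decreasing and $v_c \leq H^n v \leq T^n v$.

Our objects of study are the \emph{iteration counts}
\begin{align*}
    N_T(\epsilon) &= \inf\{ n \geq 0 : \|T^n g_0 - v_c\| \leq \epsilon
        \text{ for all } c > 0 \}, \\
    N_H(\epsilon) &= \inf\{ n \geq 0 : \|H^n g_0 - v_c\| \leq \epsilon
        \text{ for all } c > 0 \}.
\end{align*}
The first is determined by standard Hellinger estimates
\citep[see, e.g.,][]{lecam1973}.

\begin{proposition}\label{p:vfi}
    For all $n \geq 0$, we have
    $\rho^{2n}/4 \leq \sup_{c > 0} \|T^n g_0 - v_c\| \leq \rho^n/2$.
\end{proposition}

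\begin{proof}
    The upper bound follows from \eqref{eq:trunc} by cutting off an optimal test.
    For the lower bound, the Cauchy--Schwarz inequality gives
    \begin{equation*}
        (T^n g_0)(1/2)
        \geq \frac12 \int \min\{f_0^{\otimes n}, f_1^{\otimes n}\}
        \geq \frac{\rho^{2n}}{4},
    \end{equation*}
    while $\|v_c\| \to 0$ as $c \to 0$.
\end{proof}

Thus, for fixed $\epsilon \leq 1/8$, the count $N_T(\epsilon)$ is of order $1/h$.
The triangular discrimination $\int (f_1 - f_0)^2/(f_0 + f_1)$ lies between $2h$
and $4h$, so it can be used in place of $h$.

To study HPI at a given cost $c$, put $g_n = H^n g_0$. Let $C_0$ be empty, and let
$C_{n+1} \subset \RR$ be the continuation set of the $g_n$-greedy policy. Since
$(g_n)$ is decreasing and bounded below by $v_c$,
\begin{equation*}
    C_0 \subset C_1 \subset C_2 \subset \cdots \subset I(c).
\end{equation*}
We do not assume that these sets are intervals. We call a test \emph{confined to
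$C$ from $z$} if $\tau \geq 1$ and $z + S_t \in C$ whenever $1 \leq t < \tau$.

\begin{lemma}\label{l:sets}
    For all $n \geq 0$, the following statements hold.
    \begin{enumerate}
        \item A point $z \geq 0$ is in $C_{n+1}$ if and only if
            $\Gamma_c(z, \delta) > 0$ for some test $\delta$ confined to $C_n$ from
            $z$. In that case $\delta$ can be chosen to accept $f_0$ only when
            $z + S_\tau < 0$.
        \item If $c' \geq c$ and $I(c') \subset C_n$, then $g_n \leq v_{c'}$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    We have $g_n = c + Pg_n$ on $C_n$, $g_n = g_0$ off $C_n$, and $g_n \leq g_0$
    everywhere. So, for $\delta$ confined to $C_n$ from $z$, optional stopping
    gives
    \begin{equation*}
        c + (Pg_n)(\pi) = \EE^\pi [ c \tau + g_n(\pi_\tau) ] \leq r_c(\pi, \delta).
    \end{equation*}
    Equality holds for the test that stops at the first $t \geq 1$ with
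    $z + S_t \notin C_n$ and accepts $f_0$ when $z + S_\tau < 0$. Since
    $g_0(\pi) = 1 - \pi$ for $z \geq 0$, this proves (i). For (ii), apply the
    display at $z \in I(c')$ to the optimal test for cost $c'$. Outside $I(c')$ we
    have $g_n \leq g_0 = v_{c'}$.
\end{proof}

\subsection{Overshoot}\label{ss:over}

Let $Y_0$ be the first positive term of the sequence $(-S_t)$, and let $Y_1$ be the
first positive term of $(S_t)$. Under $\PP_i$, the ladder height $Y_i$ is
well-defined and takes values in $(0, \infty]$.

\begin{definition}
    For $K > 0$, the \emph{overshoot scale} is $s(K) = \min\{s_0(K), s_1(K)\}$,
    where
    \begin{equation*}
        s_i(K) = \sup \bigl\{ x \geq 0 :
            \PP_i\{Y_i > x\} \geq K \, \EE_i \min\{Y_i, x\} \bigr\}.
    \end{equation*}
\end{definition}

Each $s_i$ is nonincreasing, and $0 < s_i(K) \leq 1/K$. To interpret it, recall
that the record values of the log likelihood ratio in favor of $f_i$ form a renewal
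process with increments distributed as $Y_i$. The ratio
$\EE_i \min\{Y_i,x\} / \PP_i\{Y_i > x\}$ is the expected distance from the origin to
the end of the first stretch of length $x$ that contains no record. So $s_i(K)$ is
the longest gap that appears within an expected distance of $1/K$.

In the proofs, $Y_0$ enters through escape probabilities. For
$x \in (-\infty, \infty]$ and $y \geq 0$, set
\begin{align*}
    F(x) &= \PP_0\{S_t < x \text{ for all } t \geq 0\}, \\
    q(y) &= \PP_0\{S_t < -y \text{ for all } t \geq 1\} = \EE_0 \, F(-y - \xi),
    \qquad Q(y) = \int_0^y q(t) \diff t.
\end{align*}
The following facts are proved in the appendix.

\begin{lemma}\label{l:walk}
    The functions $F$ and $q$ have the following properties.
    \begin{enumerate}
        \item $F(x) \geq 1 - e^{-x}$ for all $x > 0$.
        \item $F(x) \leq 2 F(w) (1 - e^{-x})/(1 - e^{-w})$ whenever
            $0 < w \leq x \leq \infty$.
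        \item $q(0) > 0$ and $q(y) = q(0) \, \PP_0\{Y_0 > y\}$ for all $y \geq 0$.
        \item $\int_0^\infty e^{-y} q(y) \diff y \leq 4h$.
    \end{enumerate}
\end{lemma}

By (iii) and the monotonicity of $q$ and $Q$,
\begin{equation}\label{eq:scale}
    \begin{aligned}
        0 \leq y < s_0(K) &\implies q(y) > 0 \text{ and } q(y) \geq K Q(y), \\
        y > s_0(K) &\implies q(y) < K Q(y).
    \end{aligned}
\end{equation}

\section{Convergence Results}\label{s:res}

We now state the main theorem and prove its two halves in turn.

\subsection{Upper and Lower Bounds}

\begin{theorem}\label{t:main}
    Consider the testing problem of Section~\ref{ss:model}, with unit losses and
    any distinct densities $f_0$ and $f_1$. If $0 < \epsilon \leq 1/2500$, then
    \begin{equation*}
        \frac{12 \sqrt\epsilon}{s\bigl(\epsilon^{-1/2}/900\bigr)}
        \;\leq\; N_H(\epsilon) \;\leq\;
        \frac{5 \log(1/\epsilon)}{s\bigl(3600 \, \epsilon^{-4}\bigr)}.
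    \end{equation*}
\end{theorem}

\begin{remark}
    The two bounds evaluate $s$ at different arguments, both of which tend to
    infinity as $\epsilon \to 0$. Let $(f_0^\theta, f_1^\theta)$ be any family of
    pairs, and let $\kappa_\theta$ be positive numbers. Since $s$ and $N_H$ are
    monotone, the theorem shows that
    $\sup_\theta \kappa_\theta N_H^\theta(\epsilon)$ is finite for every
    $\epsilon > 0$ if and only if $\inf_\theta s^\theta(K)/\kappa_\theta$ is positive
    for every $K > 0$.
\end{remark}

\begin{remark}
    The lower bound does not depend on an extreme choice of the sampling cost. It
    is proved at a cost for which one of the optimal log odds thresholds has
    absolute value one.
\end{remark}

\subsection{A Speed Limit}\label{ss:lower}

For the lower bound we need two estimates near the optimal threshold. They measure
the loss from stopping too early and the loss from continuing too late.

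\begin{lemma}\label{l:margin}
    Suppose that $A = A(c) > 0$. Then
    \begin{enumerate}
        \item $u_c(A - d) \geq d^2/30$ for all $d \in [0,1]$, and
        \item $G_c(A + y) \leq -Q(y)/6$ for all $y \geq 0$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    Write $u = u_c$ and $a = a(c)$. Let $\ell(z) = e^z (b + c n_1)$, where $b$ and
    $n_1$ belong to the test that follows the optimal policy from $z$, and set
    $\ell(-\infty) = 0$. Then $\ell(z) = e^z$ for $z \leq -a$ and $\ell(z) = 0$ for
    $z \geq A$. For $z \in I(c)$, conditioning on the first observation and changing
    measure from $\PP_1$ to $\PP_0$ gives the first of the identities
    \begin{equation*}
        \ell(z) = c e^z + \EE_0 \, \ell(z + \xi),
        \qquad
        u(z) = -c(1 + e^z) + \EE_0 \, u(z + \xi).
    \end{equation*}
    (The event $\xi = +\infty$ contributes nothing after the first step, since the
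    test then stops and accepts $f_1$.) The second is the Bellman equation.

    Let $k = \ell + u/3 \geq 0$ and $z_0 = -\min\{a, \log 2\}$. On $(z_0, A)$ we have
    \begin{equation*}
        k(z) - \EE_0 \, k(z + \xi) = c \, (2e^z - 1)/3 \geq 0.
    \end{equation*}
    Also $k \geq 1/6$ on $[-\infty, z_0]$. Indeed, $k(z) = e^z + (1 - e^z)/3$ when
    $z \leq -a$, while $u(z) \geq 1 - e^z \geq 1/2$ when $z \leq -\log 2$. A path
    that stays below $A$ forever must leave $(z_0, A)$ on the lower side. Optional
    stopping for nonnegative supermartingales therefore gives
    $k(z) \geq F(A - z)/6$ for all $z$.

    The function $u$ is convex in $e^z$, with subgradient $-e^{-z}\ell(z)$. So it is
    locally Lipschitz in $z$ and $u' = -\ell$ almost everywhere. Hence
    $(e^{-z/3} u)' = -e^{-z/3} k$ almost everywhere, and integration yields
    \begin{equation}\label{eq:decay}
        u(z + y) \leq e^{y/3} u(z) - \frac16 \int_0^y F(A - z - t) \diff t
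        \qquad (y \geq 0).
    \end{equation}
    This also holds at $z = -\infty$, where it reads $1 \leq e^{y/3} - y/6$.

    Take $z = A - d$ and $y = d$. Since $u(A) = 0$, Lemma~\ref{l:walk}(i) gives
    \begin{equation*}
        u(A - d) \geq \frac{e^{-1/3}}{6} \int_0^d (1 - e^{-t}) \diff t
        \geq \frac{e^{-1/3}(1 - e^{-1})}{12} \, d^2 \geq \frac{d^2}{30}.
    \end{equation*}
    For (ii), take $z = A + \xi$ in \eqref{eq:decay} and apply $\EE_0$. Using
    $G_c(A) = 0$ and \eqref{eq:G}, we get
    \begin{equation*}
        \EE_0 \, u(A + y + \xi) \leq c \, e^{y/3} (1 + e^A) - Q(y)/6.
    \end{equation*}
    Finally, $e^{y/3}(1 + e^A) \leq 1 + e^{A + y}$, because $\log(1 + e^z)$ has slope
    at least $1/2$ on $[0, \infty)$. Now (ii) follows from \eqref{eq:G}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:main}]
    Put $d = 25 \sqrt\epsilon \leq 1/2$ and $K = 1/(36 d) = \epsilon^{-1/2}/900$. By
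    symmetry we may assume that $s(K) = s_0(K)$. Using Lemma~\ref{l:int}, choose $c$
    with $A(c) = 1$. We claim that, for every $x > s_0(K)$ and $n \geq 0$,
    \begin{equation}\label{eq:limit}
        C_n \subset (-\infty, \, 1 - d + nx].
    \end{equation}

    This holds for $n = 0$. Suppose that it holds for $n$, and that some
    $z > 1 - d + (n+1)x$ lies in $C_{n+1}$. Then $z < 1$, because
    $C_{n+1} \subset I(c)$. Also $z - x > 1/2$ and $C_n \subset (-\infty, z - x)$. Let
    $\delta$ be the test given by Lemma~\ref{l:sets}(i). When $\delta$ accepts $f_0$,
    we have $S_t < -x$ for $1 \leq t < \tau$ and $S_\tau < -z$. By the strong Markov
    property and Lemma~\ref{l:walk}(i),
    \begin{equation*}
        q(x) \geq p \, F(z - x) \geq p \, (1 - e^{-1/2}) \geq p/3.
    \end{equation*}
    Now use the same test from $1 + x = z + \eta$, where $0 < \eta < d$. From
    $\Gamma_c(z, \delta) > 0$, \eqref{eq:shift} and \eqref{eq:scale}, we obtain
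    \begin{equation*}
        G_c(1 + x) > -(e^\eta - 1) p \geq -6 d \, q(x) \geq -6 d K Q(x) = -Q(x)/6.
    \end{equation*}
    This contradicts Lemma~\ref{l:margin}(ii), so \eqref{eq:limit} holds.

    If $n s_0(K) < d/2$, then we can choose $x > s_0(K)$ with $nx < d/2$, and
    \eqref{eq:limit} shows that $z = 1 - d/2$ is not in $C_n$. At this point
    $g_n(\pi) = 1 - \pi \geq 1/4$, so Lemma~\ref{l:margin}(i) gives
    \begin{equation*}
        g_n(\pi) - v_c(\pi) = (1-\pi) \, u_c(z) \geq d^2/480 > \epsilon.
    \end{equation*}
    Hence $N_H(\epsilon) \geq d/(2 s_0(K)) \geq 12 \sqrt\epsilon / s(K)$.
\end{proof}

\subsection{Guaranteed Progress}\label{ss:upper}

For the upper bound, we take an interval inside $C_n$ and compare it with the
interval of the same width that is optimal for some higher cost $c'$. A small error
in the starting point costs little at $c'$, because the interval is optimal there.
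The saving from paying $c$ instead of $c'$ will outweigh this loss.

Suppose that $I(c') = (-a', A')$ has width $w = a' + A' > 0$. For $y \geq 0$, let
$\delta_y$ be the test that stops at
\begin{equation*}
    \tau = \inf\{ t \geq 1 : y + S_t \notin (-w, 0) \}
\end{equation*}
and accepts $f_0$ on the event $E = \{y + S_\tau \leq -w\}$. From the state
$A' + y$, this test takes one observation and then follows the optimal policy for
$c'$. Therefore $\Gamma_{c'}(A' + y, \delta_y) = G_{c'}(A' + y)$. On $E$, put
$D = -y - S_\tau \in [w, \infty]$. The strong Markov property gives
\begin{equation}\label{eq:escape}
    q(y) = \EE_0 [ F(D) ; E ] \geq F(w) \, \PP_0(E).
\end{equation}

\begin{lemma}\label{l:env}
    In this setting,
    \begin{equation*}
        - G_{c'}(A' + y) \leq \frac{e^y}{F(w)} \int_0^y e^{-t} q(t) \diff t
        \qquad (y \geq 0).
    \end{equation*}
    In addition, $a'$ and $A'$ are at most $\log(1 + 4h/c')$.
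\end{lemma}

\begin{proof}
    For $x > 0$, let $\Phi(x)$ be the supremum of
    $x (p - c' n_0) - e^{A'}(b + c' n_1)$ over tests with $\tau \geq 1$. Then $\Phi$
    is finite and convex, $\Phi(e^{-y}) = e^{-y} G_{c'}(A' + y)$, and $\Phi(1) = 0$. At
    $x = e^{-t}$ with $t \geq 0$, the supremum is attained by $\delta_t$. By
    \eqref{eq:escape}, $\Phi$ has a subgradient there that is at most $q(t)/F(w)$.
    Integrating over $[e^{-y}, 1]$ proves the first claim.

    Now divide by $e^y$, use $G_{c'}(z) \leq 1 - c' e^z$, and let $y \to \infty$.
    Parts (i) and (iv) of Lemma~\ref{l:walk} give
    $c' e^{A'} \leq 4h/F(w) \leq 4h/(1 - e^{-A'})$. This is the bound on $A'$, and
    the bound on $a'$ follows by symmetry.
\end{proof}

The next lemma moves the upper boundary. By symmetry, it has a counterpart for the
lower boundary, with $s_1$ in place of $s_0$.

\begin{lemma}\label{l:adv}
    Let $c' = (1 + \lambda) c$ with $\lambda > 0$, and let $I(c') = (-a', A')$ have
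    width $w > 0$. Suppose that $(-a, A) \subset C_n$, where $a, A \geq 0$ and
    $a + A = w$. Put $\eta = (A - A')^+$. If $K \geq 1$, $\eta \leq 1$ and
    \begin{equation}\label{eq:crit}
        \lambda (1 - e^{-a}) \geq 15/K + 2 \eta,
    \end{equation}
    then $[A, \, A + s_0(K)) \subset C_{n+1}$.
\end{lemma}

\begin{proof}
    Fix $y \in [0, s_0(K))$, so that $y \leq 1$, and let $z = A + y$. The test
    $\delta = \delta_y$ is confined to $C_n$ from $z$. By Lemma~\ref{l:sets}(i), it
    suffices to show that $\Gamma_c(z, \delta) > 0$. Define
    \begin{equation*}
        R = \EE_0 \left[ \frac{1 - e^{-D}}{1 - e^{-w}} \, ; E \right].
    \end{equation*}
    We have the three estimates
    \begin{equation}\label{eq:three}
        p \leq R,
        \qquad
        q(y) \leq 2 F(w) R,
        \qquad
        p - e^z b \geq (1 - e^{-a}) R.
    \end{equation}
    The first holds because $D \geq w$. The second follows from \eqref{eq:escape} and
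    Lemma~\ref{l:walk}(ii), and it shows that $R > 0$. For the third, a change of
    measure gives $p - e^z b = \EE_0[1 - e^{A - D} ; E]$. The ratio
    $(1 - e^{A - D})/(1 - e^{-D})$ is nondecreasing in $D$, and it equals
    $(1 - e^{-a})/(1 - e^{-w})$ at $D = w$.

    By Lemma~\ref{l:env}, \eqref{eq:scale} and \eqref{eq:three},
    \begin{equation*}
        - \Gamma_{c'}(A' + y, \delta)
        \leq \frac{e \, Q(y)}{F(w)}
        \leq \frac{e \, q(y)}{K F(w)}
        \leq \frac{2 e R}{K}.
    \end{equation*}
    We pass from $A' + y$ to $z$ by monotonicity if $A \leq A'$, and by
    \eqref{eq:shift} otherwise. In both cases,
    \begin{equation*}
        \Gamma_{c'}(z, \delta)
        \geq - \frac{2 e^{1 + \eta}}{K} R - (e^\eta - 1) R
        > - \left( \frac{15}{K} + 2\eta \right) R.
    \end{equation*}
    Since the gain is affine in the cost,
    \begin{equation*}
        (1 + \lambda) \, \Gamma_c(z, \delta)
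        = \lambda (p - e^z b) + \Gamma_{c'}(z, \delta).
    \end{equation*}
    The right-hand side is positive by \eqref{eq:crit} and \eqref{eq:three}.
\end{proof}

In the early iterations the interval can be very narrow, and then \eqref{eq:crit}
requires $\lambda$ to be large. The following lemma supplies this, provided that the
interval is at least as wide as $C_1$. Note that $z \geq 0$ lies in $C_1$ if and only
if
\begin{equation}\label{eq:first}
    \EE_0 (1 - e^{z + \xi})^+ > c (1 + e^z).
\end{equation}
By monotonicity, continuity and symmetry, $C_1$ is either empty or an open interval
$(-a^\circ, A^\circ)$ containing zero.

\begin{lemma}\label{l:narrow}
    Suppose that $C_1 = (-a^\circ, A^\circ)$ is nonempty and $c' \geq c$. If $I(c')$
    has width $w \geq a^\circ + A^\circ$, then
    $\|g_0 - v_c\| \leq 2 \sqrt{c' w / c}$.
\end{lemma}

\begin{proof}
    Put $\omega = \sqrt{c' w/c}$. We may assume that $\omega \leq 1$, and then
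    $w \leq \omega$. Write $v = v_{c'}$ and $I(c') = (-a', A')$. Let
    $B = (-a' - a^\circ, \, A' + A^\circ)$, an interval of length at most $2w$.

    The Bellman equation gives $v - Pv \leq c'$ everywhere. We claim that
    $v - Pv \leq c$ outside $B$. Each $\Gamma_{c'}(z, \delta)$ is affine and
    nonincreasing in $e^z$, has intercept at most $1$, and is nonpositive at $z = A'$.
    Hence $u_{c'}(z) \leq (1 - e^{z - A'})^+$ for all $z$. If $z \geq A' + A^\circ$,
    then $u_{c'}(z) = 0$ and \eqref{eq:first} fails at $z - A'$, so
    \begin{equation*}
        \frac{(v - Pv)(\pi)}{1-\pi}
        = \EE_0 \, u_{c'}(z + \xi)
        \leq \EE_0 (1 - e^{z - A' + \xi})^+
        \leq c (1 + e^{z}) = \frac{c}{1-\pi}.
    \end{equation*}
    The other side of $B$ is handled by symmetry, and $v = Pv$ at $\pi \in \{0,1\}$.
    This proves the claim.

    Let $\delta$ be an optimal test for cost $c$ and prior $1/2$. Apply Dynkin's
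    formula to $v$, with the stopping time of $\delta$ and an arbitrary prior $\pi$.
    Since $v \leq g_0$, the claim gives
    \begin{equation}\label{eq:dynkin}
        v(\pi) \leq r_c(\pi, \delta)
        + c' \sum_{i = 0, 1} \EE_i \, \#\{ 0 \leq t < \tau : z + S_t \in B \}.
    \end{equation}
    We average this inequality over $z \in [-\omega, \omega]$.

    The risks of $\delta$ under $f_0$ and $f_1$ sum to $2 v_c(1/2) \leq 1$. Hence
    $r_c(\pi, \delta) \leq v_c(1/2) + \omega/4$ and $c(n_0 + n_1) \leq 1$. For each
    path and each $t$, the set of $z$ with $z + S_t \in B$ has length at most $2w$. So
    the last term in \eqref{eq:dynkin} has average at most
    $c' (w/\omega)(n_0 + n_1) \leq \omega$. On the left-hand side,
    $v(\pi) \geq 1/2 - \omega/4$. This holds outside $I(c')$ because $v = g_0$ there,
    and inside by concavity and $w \leq \omega$. Altogether,
    $1/2 - v_c(1/2) \leq 3\omega/2$, and the lemma follows from \eqref{eq:height}.
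\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:main}]
    Fix $c > 0$ and put $K = 3600 \, \epsilon^{-4}$. We may assume that
    $\|g_0 - v_c\| > \epsilon$. Then $g_0$ is not a fixed point of $T$, so $C_1$ is
    nonempty.

    We first choose a target interval. Let
    \begin{equation*}
        t = \left\lceil \frac{\log(2/\epsilon)}{h} \right\rceil,
        \qquad
        \hat c = \left( 1 + \frac\epsilon2 \right) c + \frac{\epsilon}{4t},
        \qquad
        I(\hat c) = (-\hat a, \hat A).
    \end{equation*}
    Take an optimal test for cost $c$ and cut it off at time $t$. By
    \eqref{eq:trunc}, this adds at most $\epsilon/4$ to its risk. The new test has
    $c \, \EE^\pi \tau \leq 1/2$ and $\tau \leq t$, so raising the cost to $\hat c$ adds
    at most $\epsilon/2$ more. Thus $v_{\hat c} \leq v_c + 3\epsilon/4$. By
    Lemma~\ref{l:sets}(ii), it suffices to bound the first $n$ with
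    $I(\hat c) \subset C_n$. Since $\|g_0 - v_{\hat c}\| > \epsilon/4$, inequality
    \eqref{eq:height} and Lemma~\ref{l:env} give
    \begin{equation}\label{eq:target}
        \epsilon/2 \;\leq\; \hat a, \hat A
        \;\leq\; \log(1 + 16 h t/\epsilon) \;\leq\; 2 \log(1/\epsilon).
    \end{equation}
    The last step uses $ht \leq 1 + \log(2/\epsilon)$ and $\epsilon \leq 1/2500$.

    For $n \geq 1$, let $J_n$ be the largest open interval that contains zero and
    lies in $C_n \cap I(\hat c)$. These intervals increase with $n$. Call an endpoint
    of $J_n$ \emph{unfinished} if it is not an endpoint of $I(\hat c)$. We claim that,
    if $J_n \neq I(\hat c)$, then at the next step some unfinished endpoint either
    becomes finished or moves outward by at least $s(K)$.

    Write $J_n = (-a, A)$ and $w = a + A$. By Lemma~\ref{l:int}, there is a
    $c' > \hat c$ such that $I(c') = (-a', A') \subset I(\hat c)$ has width $w$. Put
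    $\lambda = c'/c - 1 \geq \epsilon/2$. If $C_1 \subset I(\hat c)$, then
    $C_1 \subset J_n$ and Lemma~\ref{l:narrow} applies. Otherwise $J_n$ has a finished
    endpoint, and $w \geq \epsilon/2$ by \eqref{eq:target}. In both cases
    $(1 + \lambda) w \geq \epsilon^2/4$. Since $\lambda/(1+\lambda) \geq \epsilon/3$ and
    $1 - e^{-x} \geq \min\{x, 1\}/2$ for $x \geq 0$, we get
    \begin{equation}\label{eq:room}
        \lambda (1 - e^{-w}) \geq \epsilon^3/24.
    \end{equation}

    The intervals $J_n$ and $I(c')$ have the same width, so $A < A'$, or $a < a'$, or
    the intervals coincide. In each case, after an appeal to symmetry if necessary,
    we have $A \leq A'$ and $A < \hat A$. If $\lambda(1 - e^{-a}) \geq 15/K$, then
    Lemma~\ref{l:adv} applies with $\eta = 0$, and the claim holds for the upper
    endpoint.

    Suppose instead that $\lambda(1 - e^{-a}) < 15/K$. Then
    $\min\{a, 1\} < 60/(\epsilon K)$, so $a < \epsilon^3/60$. By \eqref{eq:target},
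    the lower endpoint is unfinished. By \eqref{eq:room} and the subadditivity of
    $x \mapsto 1 - e^{-x}$,
    \begin{equation*}
        \lambda (1 - e^{-A})
        \geq \frac{\epsilon^3}{24} - \frac{15}{K}
        \geq \frac{15}{K} + \frac{\epsilon^3}{30}
        \geq \frac{15}{K} + 2 (a - a')^+ .
    \end{equation*}
    So the counterpart of Lemma~\ref{l:adv} for the lower boundary applies. This
    proves the claim.

    By the claim and \eqref{eq:target}, we have $J_n = I(\hat c)$ for some
    \begin{equation*}
        n \leq 1 + 2 \left\lceil \frac{2 \log(1/\epsilon)}{s(K)} \right\rceil
        \leq \frac{5 \log(1/\epsilon)}{s(K)},
    \end{equation*}
    where we used $s(K) \leq 1$ and $\log(1/\epsilon) \geq 3$. The bound does not
    depend on $c$, and the errors decrease with $n$, so the proof is complete.
\end{proof}

\subsection{Other Initial Conditions and Optimistic Policy Iteration}

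The upper bound extends to every initial condition, and the lower bound extends to
OPI.

\begin{proposition}\label{p:other}
    For every cost $c > 0$, every $v \in V$, every step size $m$ and every $n \geq 0$,
    \begin{equation*}
        v_c \leq H^{n+2} v \leq H^n g_0 \leq W^n g_0.
    \end{equation*}
\end{proposition}

\begin{proof}
    The first inequality holds because $H^{n+2} v$ is the value of a policy. For the
    second, note that $T(Hv) \leq Hv$, so $H^2 v \leq T(Hv) \leq g_0$ and the later
    iterates decrease. Suppose that $g = H^{n+2} v \leq g_n$. Then the $g$-greedy
    policy continues on all of $C_{n+1}$. So $Hg = c + PHg$ on $C_{n+1}$, and
    $Hg \leq g_0$ everywhere. If $\sigma$ is $g_n$-greedy, this says that
    $Hg \leq T_\sigma Hg$. Hence $Hg \leq v_\sigma = g_{n+1}$.

    For the third, suppose that $g_n \leq W^n g_0$, and let $\sigma$ be
    $(W^n g_0)$-greedy. Its continuation set lies in $C_{n+1}$, so
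    $g_{n+1} \leq T_\sigma g_{n+1}$. Therefore
    $g_{n+1} \leq T_\sigma^m g_{n+1} \leq T_\sigma^m W^n g_0 = W^{n+1} g_0$.
\end{proof}

\section{Applications}\label{s:app}

We now estimate the overshoot scale from the law of a single observation. Throughout
this section, $\epsilon \in (0, 1/2500]$ is fixed, and we omit it from $N_T$ and $N_H$.
The notation $X \asymp X'$ means that $X/X'$ lies between two positive constants, which
may depend on $\epsilon$.

Considering only the first step gives the left-hand inequality in
\begin{equation}\label{eq:onestep}
    \PP_0\{\xi < -x\} \leq \PP_0\{Y_0 > x\} \leq \frac{\PP_0\{\xi < -x\}}{h}
    \qquad (x \geq 0).
\end{equation}
The right-hand inequality holds because $Y_0 > x$ requires a step below $-x$ from a
nonnegative position, and $\sum_{t \geq 0} \PP_0\{S_t \geq 0\} \leq 1/h$. It follows
that, for $x > 0$,
\begin{equation}\label{eq:tests}
    \begin{aligned}
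        \PP_0\{\xi < -x\} \geq Kx &\implies s_0(K) \geq x, \\
        \PP_0\{\xi < -x\} = 0 &\implies s_0(K) \leq x.
    \end{aligned}
\end{equation}
The same implications hold for $s_1$, with $\PP_1\{\xi > x\}$ on the left.

\subsection{Total Variation and Binary Observations}

Let $\TV = \int (f_0 - f_1)^+$. We call the observations \emph{binary} if each $f_i$
equals a constant $p_i$ on $[0,1)$ and $1 - p_i$ on $[1,2)$.

\begin{corollary}\label{c:tv}
    For all distinct densities,
    \begin{equation*}
        N_H \leq \frac{5 \, (1 + 3600 \, \epsilon^{-4}) \log(1/\epsilon)}{\TV}.
    \end{equation*}
    For binary observations, $N_H \asymp 1/\TV = 1/|p_1 - p_0|$, uniformly in $p_0$ and
    $p_1$.
\end{corollary}

\begin{proof}
    For $x > 0$ we have $\TV = \EE_0 (1 - e^\xi)^+ \leq x + \PP_0\{\xi < -x\}$. Taking
    $x = \TV/(1 + K)$ in \eqref{eq:tests} and using symmetry gives
    $s(K) \geq \TV/(1+K)$. The upper bound now follows from Theorem~\ref{t:main}.

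    In the binary case, suppose that $p_0 < p_1$. If $\TV > 1/2$, the lower bound holds
    because $N_H \geq 1$. Otherwise $p_0 \geq 1/4$ or $1 - p_1 \geq 1/4$. In the first
    case $\xi \leq \TV/p_0 \leq 4 \, \TV$, and in the second
    $-\xi \leq \TV/(1 - p_1) \leq 4 \, \TV$. So $s(K) \leq 4 \, \TV$ for all $K$ by
    \eqref{eq:tests}, and Theorem~\ref{t:main} applies again.
\end{proof}

\begin{example}
    For every $\gamma \in [0,1]$, there is a family of problems with $N_T \to \infty$
    and $N_H \asymp N_T^\gamma$. To see this, take binary observations with
    $p_0 = \alpha$ and $p_1 = \alpha(1 + \theta)$, where $0 < \alpha \leq 1/4$ and
    $0 < \theta \leq 1$. Then $h \asymp \alpha \theta^2$ and $\TV = \alpha \theta$. Now
    replace each observation, with probability $1 - \beta \in [0,1)$, by a uniform draw
    from $[2,3)$. Such a draw has $\xi = 0$. The replacement multiplies $h$ by $\beta$
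    and leaves the laws of $Y_0$ and $Y_1$ unchanged. So the bounds on $s$ in the last
    proof still hold, and
    \begin{equation*}
        N_T \asymp \frac{1}{\alpha \beta \theta^2},
        \qquad
        N_H \asymp \frac{1}{\alpha \theta}.
    \end{equation*}
    Take $\theta = 1$, $\alpha = x^{\gamma}/4$ and $\beta = x^{1 - \gamma}$, and let
    $x \to 0$.

    The case $\gamma = 1$ is a test between two small event probabilities. There the
    ranking $H^n g_0 \leq T^n g_0$ of \citet{peng2026} gives the true order of $N_H$, and
    exact policy evaluation saves at most a constant factor in iterations.
\end{example}

\subsection{Exponential Families}

Fix a density $f_0$ and a measurable function $\phi$. Assume that, under $f_0$, the
variable $\phi$ is nondegenerate, has mean zero, and has a log moment generating
function $\psi$ that is finite near zero. Let
$f_1 = e^{\theta \phi - \psi(\theta)} f_0$. In the next result, the constants may also
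depend on $f_0$ and $\phi$.

\begin{corollary}\label{c:exp}
    As $\theta \downarrow 0$, we have $N_T \asymp \theta^{-2}$, and
    \begin{enumerate}
        \item $N_H \asymp \theta^{-1}$ if $\phi$ is essentially bounded above or below,
        \item $N_H = o(\theta^{-1})$ otherwise, and
        \item $N_H \asymp \bigl( \theta \sqrt{\log(1/\theta)} \, \bigr)^{-1}$ if $f_0$ and
            $f_1$ are the $N(0,1)$ and $N(\theta,1)$ densities.
    \end{enumerate}
\end{corollary}

\begin{proof}
    We have $\xi = \theta \phi - \psi(\theta)$ and
    $\rho = \exp(\psi(\theta/2) - \psi(\theta)/2)$, where
    $\psi(\theta) \sim \psi''(0) \theta^2/2$ and $\psi''(0) > 0$. So
    $h \asymp \theta^2$, and Proposition~\ref{p:vfi} gives the order of $N_T$.

    Let $r > 0$ be such that $\{\phi < -2r\}$ and $\{\phi > 2r\}$ both have positive
    probability under $f_0$. Then $\PP_0\{\xi < -r\theta\}$ and
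    $\PP_1\{\xi > r\theta\} \geq \PP_0\{\xi > r\theta\}$ stay bounded away from zero. By
    \eqref{eq:tests}, for each $K$ we have $s(K) \geq r\theta$ when $\theta$ is small.
    Such an $r$ always exists, and in case (ii) it can be taken arbitrarily large. In
    case (i), either $\xi$ or $-\xi$ is at most a constant multiple of $\theta$, and so
    is $s(K)$. Parts (i) and (ii) now follow from Theorem~\ref{t:main}.

    For (iii), we have $s_0 = s_1$, and $-\xi$ is $N(\theta^2/2, \theta^2)$ under $\PP_0$.
    Put $x = \theta \sqrt{\log(1/\theta)}$ and fix $K$. Gaussian tail bounds give
    $\PP_0\{\xi < -x\} = \theta^{1/2 + o(1)}$, which exceeds $Kx$ for small $\theta$. So
    $s(K) \geq x$. They also give $\PP_0\{\xi < -3x\} = \theta^{9/2 + o(1)}$. By
    \eqref{eq:onestep}, $\PP_0\{Y_0 > 3x\} \leq \theta^{5/2 + o(1)}$, whereas
    $\EE_0 \min\{Y_0, 3x\} \geq \theta \, \PP_0\{\xi < -\theta\} \asymp \theta$. Hence
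    $x \leq s(K) \leq 3x$ for small $\theta$, and Theorem~\ref{t:main} gives (iii).
\end{proof}

Part (i) covers, for example, tests for the rate of an exponential distribution.

\section{Conclusion}\label{s:con}

In the sequential test of two simple hypotheses with unit losses, the iteration counts
of VFI and HPI depend on different features of the experiment. The first is governed by
the Hellinger distance and the second by the overshoot scale. Three questions are left
open. One is to narrow the gap between the arguments $\epsilon^{-1/2}$ and
$\epsilon^{-4}$ in Theorem~\ref{t:main}. Another concerns OPI. By
Proposition~\ref{p:other} and the inequality $W^n g_0 \geq T^{mn} g_0$, its iteration
count is at least $\max\{N_H, N_T/m\}$, and we have not proved a matching upper bound.
The last is to treat three or more hypotheses, where the optimal continuation region is
no longer described by two thresholds.

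\section{Appendix}

Here we prove Lemma~\ref{l:walk}. The tools are classical: Ville's inequality, reversal
of increments, and Lindley's recursion for the maximum of a random walk
\citep[for the last two, see][Chapters~VI and~XII]{feller1971}. All probabilities are
taken under $\PP_0$. Since $S_t \to -\infty$, the maximum $M = \max_{t \geq 0} S_t$ is
finite, there is a last time at which it is attained, and $F(x) = \PP_0\{M < x\}$. Let
$\xi'$ be a copy of $\xi$ that is independent of the walk, and put $M' = M + \xi'$. Then
$M'$ has the law of $\max_{t \geq 1} S_t$. So $q(y) = \PP_0\{M' < -y\}$, and $(M')^+$ has
the law of $M$.

\begin{proof}[Proof of Lemma~\ref{l:walk}]
    For (i), the process $(e^{S_t})$ is a nonnegative supermartingale starting at $1$,
    so $\PP_0\{M \geq x\} \leq e^{-x}$.

    Part (ii) is trivial if $F(w) = 1$, and it follows from (i) if $x = \infty$.
    Otherwise write $1 - F(w) = e^{-\kappa w}$, where $\kappa \geq 1$ by (i). The strong
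    Markov property gives $\PP_0\{M \geq jw\} \geq \PP_0\{M \geq w\}^j$ for all integers
    $j \geq 1$. Taking $j = \lceil x/w \rceil \leq 2x/w$, we obtain
    \begin{equation*}
        F(x) \leq 1 - e^{-2\kappa x} \leq 2 (1 - e^{-\kappa x}).
    \end{equation*}
    The map $r \mapsto 1 - (1 - r)^\kappa$ is concave on $[0,1]$ and vanishes at zero, so
    $(1 - e^{-\kappa x})/(1 - e^{-x})$ is nonincreasing in $x$. At $x = w$ it equals
    $F(w)/(1 - e^{-w})$. This proves (ii).

    For (iii), decompose according to the last time at which the maximum is attained,
    and then reverse the order of the first $t$ increments. For every Borel set $B$,
    \begin{align*}
        \PP_0\{M \in B\}
        &= q(0) \sum_{t \geq 0} \PP_0\{ S_t \geq S_j \text{ for all } j \leq t, \; S_t \in B \} \\
        &= q(0) \sum_{t \geq 0} \PP_0\{ S_j \geq 0 \text{ for all } j \leq t, \; S_t \in B \}.
    \end{align*}
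    Taking $B = \RR$ shows that $q(0) > 0$. Adding one independent step gives
    \begin{equation*}
        q(y) = q(0) \sum_{t \geq 0}
        \PP_0\{ S_j \geq 0 \text{ for all } j \leq t, \; S_{t+1} < -y \}
        = q(0) \, \PP_0\{Y_0 > y\}.
    \end{equation*}

    For (iv), part (i) implies that $\EE_0 \, e^{M/2} \leq 2$. Hence
    \begin{align*}
        \frac12 \int_0^\infty e^{-y/2} q(y) \diff y
        &= \EE_0 (1 - e^{M'/2})^+ \\
        &= \EE_0 \, e^{(M')^+/2} - \EE_0 \, e^{M'/2}
        = (1 - \rho) \, \EE_0 \, e^{M/2} \leq 2h.
    \end{align*}
    Since $e^{-y} \leq e^{-y/2}$, this proves (iv).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arrow et~al.(1949)]{arrow1949}
K.~J. Arrow, D.~Blackwell, and M.~A. Girshick.
Bayes and minimax solutions of sequential decision problems.
\emph{Econometrica}, 17:213--244, 1949.

\bibitem[Bokanowski et~al.(2009)]{bokanowski2009}
O.~Bokanowski, S.~Maroso, and H.~Zidani.
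Some convergence results for Howard's algorithm.
\emph{SIAM Journal on Numerical Analysis}, 47:3001--3026, 2009.

\bibitem[Feller(1971)]{feller1971}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume~II.
Wiley, second edition, 1971.

\bibitem[Irle(2006)]{irle2006}
A.~Irle.
A forward algorithm for solving optimal stopping problems.
\emph{Journal of Applied Probability}, 43:102--113, 2006.

\bibitem[Le~Cam(1973)]{lecam1973}
L.~Le~Cam.
Convergence of estimates under dimensionality restrictions.
\emph{Annals of Statistics}, 1:38--53, 1973.

\bibitem[Lorden(1977)]{lorden1977}
G.~Lorden.
Nearly-optimal sequential tests for finitely many parameter values.
\emph{Annals of Statistics}, 5:1--21, 1977.

\bibitem[Mart\'{\i}nez-Rubio et~al.(2023)]{martinez2023}
D.~Mart\'{\i}nez-Rubio, E.~Wirth, and S.~Pokutta.
Accelerated and sparse algorithms for approximate personalized PageRank and beyond.
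arXiv:2303.12875, 2023.

\bibitem[Peng et~al.(2026)]{peng2026}
C.~Peng, J.~Stachurski, and J.~Yang.
Dynamic programming without contractivity.
arXiv:2606.12777, 2026.

\bibitem[Reisinger and Witte(2012)]{reisinger2012}
C.~Reisinger and J.~H. Witte.
On the use of policy iteration as an easy way of pricing American options.
\emph{SIAM Journal on Financial Mathematics}, 3:459--478, 2012.

\bibitem[Scherrer(2016)]{scherrer2016}
B.~Scherrer.
Improved and generalized upper bounds on the complexity of policy iteration.
\emph{Mathematics of Operations Research}, 41:758--774, 2016.

\bibitem[Siegmund(1985)]{siegmund1985}
D.~Siegmund.
\emph{Sequential Analysis: Tests and Confidence Intervals}.
Springer, 1985.

\bibitem[Wald(1947)]{wald1947}
A.~Wald.
\emph{Sequential Analysis}.
Wiley, 1947.

\bibitem[Wald and Wolfowitz(1948)]{waldwolfowitz1948}
A.~Wald and J.~Wolfowitz.
Optimum character of the sequential probability ratio test.
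\emph{Annals of Mathematical Statistics}, 19:326--339, 1948.

\bibitem[Zhou(2026)]{zhou2026}
B.~Zhou.
Accelerated local algorithms for personalized and regularized PageRank.
arXiv:2609.14918, 2026.

\end{thebibliography}

\end{document}
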